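# Block Sorting as a Basis for Exact Testing of Serial Independence for Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hypothesis that a sample $x_1\ldots x_t$ comes from a Bernoulli (i.i.d.) source, or from a Markov source of memory at most $m$, against all other stationary ergodic sources. Tests based on the length of a compressed file are valid but conservative. We ask what can be learned from the *content* of the file. We construct a Burrows–Wheeler transform, defined also for real-valued data, which preserves every Bernoulli law exactly and converts serial dependence into a trend. The conversion loses nothing. The limiting trends parametrize all stationary sources, and local alternatives are carried, up to vanishing total variation, to sequences of independent letters. The Kolmogorov–Smirnov change-point test thereby becomes an exact test of serial independence. It has no lag parameter, is consistent against every stationary ergodic alternative, and detects deviations of order $t^{-1/2}$. For finite alphabets we obtain such a test for every $m$.

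## I. Introduction

Many statistical methods assume that observations are independent or have short memory, and this assumption needs testing. The usual nonparametric tests examine a fixed number of consecutive observations [10] or pairs of observations [13]. Exact tests of the Markov order are calibrated by generating surrogate samples [3], [16].

Let $H_0$ say that the source is Markov with memory at most $m$, where $m=0$ means independence. Let $H_1$ say that it is any other stationary ergodic source. Ryabko and Astola [17] reject $H_0$ when an archiver compresses the sample well below its empirical entropy of order $m$. With a universal code, their test is consistent against all of $H_1$. In [18] they also treat infinite alphabets by means of partitions. The level comes from the Kraft inequality, and the price is high: the true Type I error typically tends to zero, and the power against nearby alternatives goes with it (see the Claim in Section III).

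An archiver produces a file, and not only a length. We therefore ask: *is there an archiver whose output has an exactly known distribution under $H_0$, and in which every kind of serial dependence takes one simple form?*

We show that the first stage of a block-sorting archiver [5] can be made to do this. Informally, the idea is to list the letters of the sample in the order of their pasts. If the past matters, different parts of the list have different letter frequencies, so the list has a trend. The difficulty is that the sorting keys are made of the very letters being sorted. However, if the sample is first closed up into suitable cycles, the rearrangement is a bijection, and so it preserves every Bernoulli law. For real-valued data, the usual lexicographic order would see only the last observation. We interleave the digits of all past observations instead, and show that bijectivity survives.

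The result resembles spectral analysis. The Fourier transform preserves Gaussian white noise, and it turns a stationary Gaussian series into nearly independent variables whose variances trace the spectrum. Bartlett's cumulative periodogram test rests on this. Block sorting plays the same role without any assumption on the distribution.

The closest earlier results are the following.

* For finite alphabets, our bijection is, up to the direction of reading, that of Gessel and Reutenauer [9]. It is known in data compression as the bijective Burrows–Wheeler transform [12], [15], and it was used to study card shuffling in [6]. Other invertible sorting orders are given in [11]; they compare pasts one whole letter at a time.
* Effros, Visweswariah, Kulkarni and Verdú [7] showed that the output of the ordinary transform is close to a piecewise i.i.d. sequence for finite-memory sources. Garivier [8] extracts nearly fair bits from this output for general stationary sources. Closeness there means a divergence of order $o(t)$, which does not determine the level or the power of a test.

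We obtain an exact null law and approximation in total variation. To our knowledge, the transform for real data, Theorems 1(ii, iii) and 2, and the tests of Theorem 3 are new. A weighted sum of statistics over all block lengths, calibrated by simulation, could also be made valid and consistent. The reduction given here does more: it carries over every test for trend, with its null distribution and its local power.

Section II gives the definitions, Section III states the results, and the Appendix contains the proofs.

## II. Definitions and Preliminaries

**2.1 Sources and pasts.** The alphabet $A$ is either a finite set of binary words of equal length, or $\{0,1\}^{\mathbb N}$. It is ordered lexicographically. The second case covers real-valued data: apply a fixed increasing bijection $\mathbb R\to(0,1)$ and take binary expansions. Sources are indexed by all integers. The past of position $i$ is $Z_i=x_{i-1}x_{i-2}\ldots$, and we write $Z=Z_1$.

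Let $z_{l,d}$ be the $d$-th digit of the $l$-th letter of a past $z$. For finite $A$, the *key* of $z$ is the concatenation of its letters. For infinite $A$, it is
$$z_{1,1};\quad z_{1,2},\,z_{2,1};\quad z_{1,3},\,z_{2,2},\,z_{3,1};\quad\ldots$$
In both cases $z_{l,d}$ comes before $z_{l+1,d}$. This gives the property on which everything rests.

**(K)** *The first $j+1$ bits of the key of $az$ are determined by the letter $a$ and the first $j$ bits of the key of $z$.*

Pasts are ordered lexicographically by their keys. A *$j$-bit cut* is an initial segment of this order, possibly empty, whose membership depends only on the first $j$ bits of the key. The indicators of cuts span all functions of finitely many digits.

**2.2 Block sorting.** A *necklace* is a word that is not a proper power, written around a circle. Each of its positions has a *cyclic past*, obtained by reading backwards around the circle forever. The *sorted word* of a finite multiset of necklaces lists all their letters in increasing order of their cyclic pasts. Equal cyclic pasts are followed by equal letters, so ties do not matter.

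A *Lyndon word* is a word strictly smaller than its other rotations. By the Chen–Fox–Lyndon theorem (see [15]), every word over a totally ordered alphabet is, in exactly one way, a nonincreasing concatenation of Lyndon words. Thus words correspond bijectively to multisets of necklaces.

We define $B(x)$ as the sorted word of the Lyndon factors of $x$. For example, $x=01101101$ has the factors $011,\,011,\,01$, and $B(x)=11101100$. For a fixed finite alphabet, $B(x)$ can be computed in linear time [1].

**2.3 Profiles.** A *profile* is a probability measure $\Pi(du,da)=du\,g_u(da)$ on $[0,1]\times A$ with uniform first marginal. We think of it as a trend, with $g_u$ the letter distribution at relative time $u$. The profile $\Pi_y$ of a word $y_1\ldots y_t$ has $g_u=\delta_{y_i}$ for $(i-1)/t<u\le i/t$.

Let $p$ be a stationary source, let $\mu$ be the law of $Z$, and let $\zeta$ be the quantile function of $\mu$ for our order on pasts. The profile $\Pi_p$ is defined by
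$$g_u=p\big(x_1\in\cdot\mid Z=\zeta(u)\big).$$
For every cut $J$ and Borel set $C\subset A$,
$$\Pi_p\big([0,\mu(J)]\times C\big)=p(Z\in J,\ x_1\in C).\tag{1}$$
For finite $A$, the numbers $g_u(a)$ are the reciprocal slopes of the familiar piecewise increasing interval map that represents $p$. Both sources and profiles carry the weak topology.

**2.4 Local alternatives.** Let $q$ be a stationary ergodic source satisfying $H_0$. A *score* is a function $s(x_1,Z)\in L^2(q)$ with $E_q[s\mid Z]=0$. Laws $P_t$ on $A^t$ form a *local alternative with score $s$* if, under $q$,
$$\ln\frac{dP_t}{dq}(x_1\ldots x_t)=\frac1{\sqrt t}\sum_{i=1}^t s(x_i,Z_i)-\frac{\|s\|^2}2+o_P(1).\tag{2}$$
Here the density is that of the absolutely continuous part. This is the usual condition of local asymptotic normality, and $s$ may depend on the whole past. The central limit theorem for stationary ergodic martingale differences and Le Cam's first lemma show that $P_t$ is contiguous to $q$ [2], [19, Ch. 6].

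## III. The Tests

**3.1 From dependence to trend.** The first theorem describes the transform under the null hypothesis and under fixed alternatives.

**Theorem 1.**

i) *$B$ permutes the rearrangements of any given word. Hence, for every Bernoulli source and every $t$, the word $B(x_1\ldots x_t)$ has the same law as $x_1\ldots x_t$.*

ii) *For every stationary ergodic source $p$, we have $\Pi_{B(x_1\ldots x_t)}\to\Pi_p$ with probability 1.*

iii) *The map $p\mapsto\Pi_p$ is a homeomorphism from the set of all stationary sources onto the set of all profiles. The second marginal of $\Pi_p$ is the law of $x_1$, and the mutual information between its two coordinates is $I(x_1;Z)$. In particular, $p$ is Bernoulli if and only if $\Pi_p$ is a product measure. For finite $A$, the entropy rate of $p$ is $\int_0^1H(g_u)\,du$, where $H$ is the Shannon entropy.*

**Comment.** Take the letters to be uniform on $[0,1]$. Then iii) says that *stationary time series with uniform marginal correspond one-to-one to bivariate copulas*. A single copula encodes the dependence at all lags, and every copula occurs.

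Now let $q$ be a Bernoulli source with a nondegenerate letter law $q_1$. For a score $s$ put
$$f(u,a)=s(a,\zeta(u)),\qquad f_{t,i}(a)=t\int_{(i-1)/t}^{i/t}f(u,a)\,du .$$
Since $\mu$ has no atoms, $s\mapsto f$ is an isometry onto the space of all $f\in L^2(du\times q_1)$ with $\int f(u,a)\,q_1(da)=0$ for almost every $u$. Let $R_t$ be the law of $t$ *independent* letters, the $i$-th of which has $q_1$-density proportional to $\big(1+f_{t,i}/(2\sqrt t)\big)^2$. This is a standard local trend in the direction $f$.

**Theorem 2.** *Let $x_1\ldots x_t$ have law $P_t$, a local alternative with score $s$. Then the total variation distance between the law of $B(x_1\ldots x_t)$ and $R_t$ tends to 0.*

Take any test for trend and apply it to $B(x)$. By Theorem 1 its Type I error is unchanged. By Theorem 2 its power against $P_t$ equals its power against $R_t$ up to $o(1)$, uniformly over all tests. Since $B$ is invertible, the reduction also works in the opposite direction.

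**3.2 Testing independence.** For a word $y$ of length $n$ put
$$K(y)=\max_{l\le n}\ \max_{a\in A}\ \Big|\#\{i\le l:y_i\le a\}-\frac ln\,\#\{i\le n:y_i\le a\}\Big|,$$
with $K=0$ for the empty word. Let $y'$ be a uniformly random rearrangement of $y$, let $\xi$ be an independent uniform variable on $[0,1]$, and put
$$\pi(y)=\Pr\{K(y')>K(y)\}+\xi\,\Pr\{K(y')=K(y)\}.$$

*The test $T^t_{\alpha,0}$ rejects independence if $\pi(B(x_1\ldots x_t))\le\alpha$.*

The null distributions involved are classical. If $y$ has $n_0$ zeros and $n_1$ ones, then $nK/(n_0n_1)$ is Smirnov's two-sample statistic for the positions of the zeros and the ones. If all letters are distinct, then $K/n$ is the Kolmogorov–Smirnov statistic for independence of $n$ pairs [4].

**3.3 Testing memory $m$.** Let $A$ be finite and $t\ge m\ge1$. View the sample as a walk whose state is the word formed by the last $m$ letters, the most recent first. Let $v_1<\dots<v_k$ be the states that it visits. The following decomposition is inspired by the loop decomposition behind Wilson's algorithm [20].

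1. Let $\tau_k$ be the first visit to $v_k$. For $j=k-1,\ldots,1$, let $\tau_j$ be the first visit to $v_j$ after $\tau_{j+1}$. If one of these times does not exist, declare all the words $y^v$ below to be empty.
2. Let $w_j$ be the longest closed piece of the walk, possibly empty, that starts at time $\tau_j$ and avoids $v_1,\ldots,v_{j-1}$. The remaining pieces, together with the initial state, form the *skeleton*.
3. Regard $w_j$ as a word whose letters are its excursions from $v_j$, ordered by length and then lexicographically. Take its Lyndon factors, and read each of them as a necklace over $A$.
4. Let $y^v$ be the part of the sorted word of all these necklaces in which the cyclic past begins with $v$.

*The test $T^t_{\alpha,m}$ rejects $H_0$ if $\min_j\pi(y^{v_j})\le1-(1-\alpha)^{1/k}$, where independent variables $\xi$ are used for different $j$.*

**Theorem 3.** *Let $\alpha\in(0,1)$, and let either $m=0$ or $A$ be finite.*

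i) *For every source satisfying $H_0$ and every $t\ge\max(m,1)$, the Type I error of $T^t_{\alpha,m}$ equals $\alpha$. For $m\ge1$, given the skeleton and the transition counts, the words $y^v$ are independent, and each is uniform over its rearrangements.*

ii) *Under every source satisfying $H_1$, with probability 1 the test rejects for all large $t$.*

iii) *Let $q$ be a stationary ergodic source satisfying $H_0$. Let $s$ be a score which is not a function of $x_1$ and the preceding $m$ letters alone. For each $\lambda$, let $P_t^\lambda$ be a local alternative with score $\lambda s$. Then*
$$\lim_{\lambda\to\infty}\ \liminf_{t\to\infty}\ P_t^\lambda\{T^t_{\alpha,m}\text{ rejects}\}=1 .$$

Taking $\xi=1$ gives a nonrandomized test of level at most $\alpha$, for which ii) and iii) remain true. The rate $t^{-1/2}$ cannot be improved, because no test of level $\alpha$ has power tending to 1 against a contiguous alternative.

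For comparison, let $h_0^*(x)$ be the empirical entropy of the letters of $x$. For $m=0$, the test of [17] chooses a distribution $\sigma$ on $A^t$, for instance the one given by a code, and rejects when $\sigma(x)>2^{-th_0^*(x)}/\alpha$.

**Claim.** *Let $A$ be finite. For any $\sigma$, the Type I error of this test, averaged over a uniformly chosen letter law, is at most $c\,\alpha\,t^{-(|A|-1)/2}$, where $c$ depends only on $|A|$. Consequently, for any choice of codes there is a sequence of sample sizes along which, at almost every Bernoulli source, the power against every local alternative tends to 0.*

## IV. Conclusion

Block sorting identifies the problem of serial independence with the problem of a trend among independent observations. The identification is exact under the null hypothesis. It preserves the mutual information under fixed alternatives and the power under local ones.

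The sorting order does affect the power of a particular test. For fair bits, dependence on the $l$-th preceding letter becomes a trend shaped like the $l$-th Rademacher function. The statistic $K$ therefore favours short lags, while tests for rapidly oscillating trends suit long ones. For real data, the initial map to $(0,1)$ likewise affects the power, though not the level or the consistency.

We have proved the equivalence in total variation only for $m=0$. The construction for $m\ge1$ needs a finite alphabet.

## V. Appendix

**Lemma 1.** *A finite multiset of necklaces is determined by its sorted word.*

*Proof.* Let $z^1\le\dots\le z^n$ be the cyclic pasts and $y_1\ldots y_n$ the sorted word. The sequence $y_iz^i$ is the cyclic past of the next position on the same necklace. Hence the multisets $\{y_iz^i\}$ and $\{z^i\}$ coincide.

Suppose that the first $j$ key bits of every $z^i$ are known, which is trivially so for $j=0$. By (K), we know the first $j+1$ key bits of every $y_iz^i$. Sorting these gives the first $j+1$ key bits of $z^1,\ldots,z^n$, in order. By induction, $y$ determines all the $z^i$.

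The multiplicity of a necklace is the number of times any one of its cyclic pasts occurs among the $z^i$. ∎

Fix $L$. Call a position $i\le t$ *good* if it lies in one of the necklaces used by the test and its cyclic past agrees with $Z_i$ in the first $L$ letters. Let $b_t$ be the number of positions that are not good.

**Lemma 2.** *For a stationary ergodic source, $b_t=o(t)$ with probability 1. If the source also satisfies $H_0$, then $b_t=O_P(\log t)$.*

*Proof.* Let $m=0$, and let $r_t$ be the number of *distinct* Lyndon factors of the sample. Equal factors are adjacent. In a run of equal factors, all positions except the first $L$ are good. So $b_t\le Lr_t$.

Fix $\ell$ and $\varepsilon>0$. At most $t/\ell$ factors are longer than $\ell$. The distinct factors of a given length $n\le\ell$ form a strictly decreasing subsequence of the stationary ergodic sequence of blocks $x_i\ldots x_{i+n-1}$.

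Partition $A^n$ into finitely many lexicographic intervals, each of which is a single word or has probability at most $\varepsilon$. To do so, split according to quantiles of the first letter, then split each cell with a constant first letter according to the second letter, and so on.

The decreasing subsequence passes through these cells in disjoint time windows, and it uses each one-word cell at most once. By the ergodic theorem, any other cell is visited at most $\varepsilon|W|+o(t)$ times during a window $W\subset[1,t]$, uniformly in $W$. So the subsequence has length at most $\varepsilon t+o(t)$. Hence $\limsup r_t/t\le1/\ell+\ell\varepsilon$, and therefore $r_t=o(t)$.

Next consider the set of rearrangements of a word of length $n$. Take a word in this set and one of its distinct factors of length $l$, and move one copy of that factor to the front. By uniqueness of the factorization, this is a bijection from such pairs onto the rearrangements whose first $l$ letters form a Lyndon word. These make up at most a fraction $1/l$ of the set, since at most one of the $l$ rotations of a prefix is a Lyndon word. Thus a uniform rearrangement has on average at most
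$$\sum_{l\le n}1/l\le1+\ln n\tag{3}$$
distinct factors. A Bernoulli sample is a uniform rearrangement given its multiset of letters. This proves the second statement for $m=0$.

Now let $m\ge1$. With probability 1, for all large $t$ the visited states are exactly those of positive probability, and the times $\tau_j$ exist and no longer change. The time since the last visit to $v_1$ is $o(t)$ by the ergodic theorem, and it is $O_P(1)$ by stationarity. So all but $o(t)$, and all but $O_P(1)$, of the positions lie in $w_1$.

At most $Lr_t$ positions of $w_1$ are not good, where $r_t$ now counts the distinct factors of $w_1$. These factors are distinct words over a finite alphabet with total length at most $t$, so $r_t=O(t/\log t)$. Under $H_0$, all reorderings of the excursions of $w_1$ are equally likely, and (3) gives $r_t=O_P(\log t)$. ∎

*Proof of Theorem 1.* **i)** By Lemma 1 and the uniqueness of the Lyndon factorization, $B$ is injective. It maps the finite set of rearrangements of a word into itself, so it permutes that set. A Bernoulli law on $A^t$ is a mixture of uniform laws on such sets.

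**iii)** We show that the map is injective, continuous and onto.

*Injectivity.* Suppose that $\Pi_p$ determines the law of the first $j$ key bits of $Z$. Then it determines $\mu(J)$ for all $j$-bit cuts $J$. By (1), it determines the joint law of $x_1$ and these $j$ bits. By (K), it determines the law of the first $j+1$ key bits of $x_1Z$, and $x_1Z$ again has law $\mu$. By induction $\Pi_p$ determines $\mu$, and hence $p$.

*Continuity.* We first note that if $z$ is an atom of $\mu$, then $x_1$ is constant given $Z=z$. Indeed, $\mu$ is invariant under the shift $S$ that deletes the first letter. By Poincaré recurrence, $S^lz=z$ for some $l\ge1$. The inequalities
$$\mu\{z\}\le\mu\{Sz\}\le\dots\le\mu\{S^lz\}$$
are then equalities. Since $S^{l-1}z=z_lz$, we get $p(Z=z,\ x_1=z_l)=\mu\{z_lz\}=\mu\{z\}$.

Now let $p_n\to p$, and let $C\subset A$ be a set depending on finitely many digits. Put
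$$G_n(u)=\Pi_{p_n}([0,u]\times C),\qquad G(u)=\Pi_p([0,u]\times C).$$
It suffices to prove that $G_n\to G$ pointwise. All these functions are nondecreasing and 1-Lipschitz. For each cut $J$ we have $\mu_n(J)\to\mu(J)$ and, by (1), $G_n(\mu_n(J))\to G(\mu(J))$. Hence $G_n\to G$ on the closure $F$ of the set of numbers $\mu(J)$. The set $F$ contains 0 and 1.

Let $(u',u'')$ be a component of $[0,1]\setminus F$. Every key bit of $\zeta(u)$ is constant on it, so $\zeta$ is constant there and equals an atom of $\mu$. Thus $g_u$ is a fixed point mass on $(u',u'')$, and $G$ has slope 0 throughout or slope 1 throughout. The slopes of $G_n$ lie in $[0,1]$, so convergence at $u'$ and $u''$ forces convergence in between.

*Surjectivity.* For a word $x$, let $p_x$ be the stationary source that chooses a position of $x$ uniformly and repeats its Lyndon factor periodically in both directions. Under $p_x$, the pair $(Z,x_1)$ consists of the cyclic past and the letter of a uniform position. Therefore
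$$\Pi_{p_x}=\Pi_{B(x)}.\tag{4}$$
By i), the image of our map contains the profile of every word.

These profiles are dense. Given a profile $g$, draw $y_1,\ldots,y_t$ independently, with $y_i$ having law $t\int_{(i-1)/t}^{i/t}g_u\,du$. By Chebyshev's inequality, $\Pi_y$ converges in probability to the given profile.

The set of stationary sources is compact, so its image is closed and therefore contains every profile. A continuous bijection between compact metric spaces is a homeomorphism.

Finally, for uniform $u$ the random measure $g_u$ has the same law as $p(x_1\in\cdot\mid Z)$. The statements about the marginal, the mutual information and the entropy follow at once.

**ii)** Consider an event depending on the first $L$ letters of a past. Its frequencies among the cyclic pasts and among $Z_1,\ldots,Z_t$ differ by at most $b_t/t$. By Lemma 2 and the ergodic theorem, $p_{x_1\ldots x_t}\to p$ with probability 1. Now apply (4) and continuity. ∎

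*Proof of Theorem 2.* We work under $q$ and put $y=B(x_1\ldots x_t)$. By Theorem 1(i), the letters $y_i$ are independent with law $q_1$. Define
$$U_t(s)=\frac1{\sqrt t}\sum_{i=1}^t s(x_i,Z_i),\qquad V_t(s)=\frac1{\sqrt t}\sum_{i=1}^t f_{t,i}(y_i).$$
We claim that
$$U_t(s)-V_t(s)\to0\quad\text{in probability.}\tag{5}$$

Both expressions are linear in $s$, and both have $L^2$ norm at most $\|s\|$. For $U_t$ this holds because its terms are martingale differences. For $V_t$ it holds because the $y_i$ are exactly independent. So it suffices to prove (5) for a family of scores with dense linear span.

Take $s(a,z)=\phi(a)1_J(z)$, where $J$ is a cut and $\phi$ is bounded with $\int\phi\,dq_1=0$. Then $f(u,a)=\phi(a)1\{u\le\mu(J)\}$, so
$$\sqrt t\,V_t=\sum_{i\le t\mu(J)}\phi(y_i)+O(1).$$
Let $N$ be the number of cyclic pasts in $J$. Their letters are the first $N$ letters of $y$. Choosing $L$ so that $J$ depends on $L$ letters, we get
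$$\sqrt t\,U_t=\sum_{i\le N}\phi(y_i)+O(b_t).$$
By Lemma 2, $b_t=o_P(\sqrt t)$ and $N/t\to\mu(J)$. Kolmogorov's maximal inequality gives, for every $\delta>0$,
$$\Pr\Big\{\max_{|n-t\mu(J)|\le\varepsilon t}\Big|\sum_{i\le n}\phi(y_i)-\sum_{i\le t\mu(J)}\phi(y_i)\Big|>\delta\sqrt t\Big\}\le\frac{2(\varepsilon+1/t)\|\phi\|^2}{\delta^2}.$$
Letting $t\to\infty$ and then $\varepsilon\to0$ proves (5).

The step functions formed by the $f_{t,i}$ converge to $f$ in $L^2$, so their squares are uniformly integrable. It follows that $\max_i|f_{t,i}(y_i)|=o_P(\sqrt t)$, that $\max_i\|f_{t,i}\|^2=o(t)$, and that both $t^{-1}\sum_i f_{t,i}(y_i)^2$ and $t^{-1}\sum_i\|f_{t,i}\|^2$ tend to $\|f\|^2=\|s\|^2$ in probability. Taylor's formula gives
$$\ln\frac{dR_t}{dq}(y)=\sum_i\Big[2\ln\Big|1+\frac{f_{t,i}(y_i)}{2\sqrt t}\Big|-\ln\Big(1+\frac{\|f_{t,i}\|^2}{4t}\Big)\Big]=V_t-\frac{\|s\|^2}2+o_P(1).$$

The map $B$ is a Borel bijection preserving the law $q$ on $A^t$. Hence the density at $y$ of the image of $P_t$ equals the density of $P_t$ at $x$, which is given by (2). By (5), this density and that of $R_t$ differ by $o_P(1)$.

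Both densities converge in distribution to a lognormal variable of mean 1, and both have mean at most 1. By Fatou's lemma their means tend to 1. So they are uniformly integrable, and the masses of the singular parts tend to 0. Their difference therefore tends to 0 in $L^1$, which proves the theorem. ∎

*Proof of Theorem 3.* **i)** If $y$ is a uniform rearrangement, then $\pi(y)$ is uniform on $[0,1]$. For $m=0$, the statement thus follows from Theorem 1(i).

Let $m\ge1$. If some $\tau_j$ does not exist, the values $\pi(y^{v_j})$ are the independent variables $\xi$, and the conditional rejection probability is $\alpha$.

Otherwise, fix the skeleton. Fix also the number $N(v,a)$ of steps of $w_1,\ldots,w_k$ that leave state $v$ with letter $a$. Define two sets:

* $\mathcal W$ consists of all tuples $(w_1,\ldots,w_k)$ with counts $N$, in which $w_j$ is a closed walk from $v_j$ inside $\{v_j,\ldots,v_k\}$.
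* $\mathcal Y$ consists of all families of words $(y^v)$ in which $y^v$ contains each letter $a$ exactly $N(v,a)$ times.

The piece of the skeleton that follows $w_j$ does not return to $v_j$ before meeting $\{v_1,\ldots,v_{j-1}\}$. For $j>1$, it ends at its first visit to $v_{j-1}$. So inserting any tuple of $\mathcal W$ into the skeleton gives a sample whose decomposition returns that same skeleton and tuple. All these samples have the same initial state and the same transition counts, and hence the same probability. Thus the tuple is conditionally uniform on $\mathcal W$.

On a closed walk, the state is given by the first $m$ letters of the cyclic past. So steps 3 and 4 map $\mathcal W$ into $\mathcal Y$. For the same reason, a closed walk is a proper power only if its word of letters is one, so the factors are indeed necklaces over $A$.

This map is injective. The words $y^v$, concatenated in the order of $v$, form the sorted word, which determines the necklaces by Lemma 1. Each necklace determines its closed walk, and the smallest state on that walk shows which $w_j$ it belongs to. The Lyndon factors of $w_j$ then determine $w_j$.

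Conversely, take any family in $\mathcal Y$. Start at $v_1$, and repeatedly emit the first unused letter of the word attached to the current state. The counts $N$ give equal in-degree and out-degree at every state. So the walk can stop only at $v_1$, after using all steps into and out of $v_1$. Continue from $v_2$ with the remaining letters, then from $v_3$, and so on. The result is a tuple in $\mathcal W$ from which the family can be read back. Hence $|\mathcal Y|\le|\mathcal W|$.

Our map is therefore a bijection, and $(y^v)$ is conditionally uniform on the product set $\mathcal Y$. The $k$ values $\pi(y^{v_j})$ are then independent and uniform, and the rejection probability is $\alpha$.

**ii)** We first bound the critical values. Take $n$ independent uniform points in the unit square, with empirical distribution function $F_n$. Give the point with the $j$-th smallest ordinate the $j$-th smallest letter of $y$, and read the letters from left to right. This produces a uniform rearrangement $y'$, and
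$$K(y')\le n\sup_{u,u'}|F_n(u,u')-F_n(u,1)F_n(1,u')|\le3n\sup_{u,u'}|F_n(u,u')-uu'|.$$
By Kiefer's inequality [14], the last supremum exceeds $\rho/\sqrt n$ with probability at most $c_1e^{-c_2\rho^2}$, for absolute constants $c_1,c_2>0$. Since $k\le|A|^m$ when $m\ge1$, there is a constant $c_*$, independent of $t$, such that
$$\text{the test rejects whenever }K(y^v)>c_*\sqrt t\text{ for some }v.\tag{6}$$
For $m=0$, we understand $v$ to be the empty state and $y^v=B(x)$.

Fix a state $v$ of positive probability, a letter $a$ and a cut $J$. Among the positions $i\le t$ whose past $Z_i$ begins with $v$, let

* $n$ be their total number,
* $n_J$ be the number with $Z_i\in J$,
* $n_a$ be the number with $x_i\le a$,
* $n_{Ja}$ be the number with both properties.

The letters of $y^v$ whose cyclic past lies in $J$ form a prefix of $y^v$. For $L$ large enough, replacing cyclic pasts by true pasts changes each of the four counts by at most $b_t$. The function $n_Jn_a/n$ is Lipschitz on the set $0\le n_J,n_a\le n$. Hence
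$$K(y^v)\ge\Big|n_{Ja}-\frac{n_Jn_a}n\Big|-O(b_t).\tag{7}$$

Under $H_1$, the letter $x_1$ and the past $Z$ are not conditionally independent given the state. The cuts and the sets $\{x_1\le a\}$ form generating $\pi$-systems. So for some $v,a,J$, the events $\{x_1\le a\}$ and $\{Z\in J\}$ have nonzero conditional covariance given $v$. By the ergodic theorem, Lemma 2 and (7), $\liminf K(y^v)/t>0$ with probability 1. Now apply (6).

**iii)** Put $\theta=q(x_1\le a\mid v)$ and $\eta=q(Z\in J\mid v)$, and consider the score
$$d(x_1,Z)=1\{Z\text{ begins with }v\}\,\big(1\{x_1\le a\}-\theta\big)\big(1_J(Z)-\eta\big).$$
Under $q$, the letter and the past are independent given the state. So, as $v,a,J$ vary, these functions span a dense subspace of the orthogonal complement, within the scores, of those depending only on $x_1$ and the state. By the assumption on $s$, we can choose $v,a,J$ with $\delta=E_q[sd]\ne0$.

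We have the identity
$$n_{Ja}-\frac{n_Jn_a}n=\sum_{i=1}^t d(x_i,Z_i)-\Big(\frac{n_J}n-\eta\Big)(n_a-\theta n).$$
Under $q$, the term $n_a-\theta n$ is a martingale of size $O_P(\sqrt t)$, and $n_J/n\to\eta$. By (7) and Lemma 2,
$$K(y^v)\ge\Big|\sum_{i=1}^t d(x_i,Z_i)\Big|-o_P(\sqrt t).$$
Only a bounded number of terms involve letters before $x_1$, and these may be dropped. By contiguity, the bound also holds under $P_t^\lambda$.

By the martingale central limit theorem [2], under $q$ the normalized sum $t^{-1/2}\sum_i d(x_i,Z_i)$ and the log-likelihood ratio are jointly asymptotically normal, with covariance $\lambda\delta$. By Le Cam's third lemma [19, Ch. 6], under $P_t^\lambda$ the normalized sum converges in distribution to $\mathcal N(\lambda\delta,\|d\|^2)$. By (6), the lower limit of the power is at least
$$\Pr\{|\mathcal N(\lambda\delta,\|d\|^2)|>c_*\},$$
which tends to 1 as $\lambda\to\infty$. ∎

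*Proof of the Claim.* Let $n=|A|$, and let $\nu_a$ be the letter counts of $x$. The average of the Bernoulli probabilities of $x$ is the Laplace measure
$$\frac{(n-1)!\,\prod_a\nu_a!}{(t+n-1)!}.$$
We have $\nu!\le e\sqrt{\nu+1}\,(\nu/e)^\nu$ and $(t+n-1)!\ge t^{n-1/2}(t/e)^t$. So this measure is at most $c\,t^{-(n-1)/2}\,2^{-th_0^*(x)}$. On the critical set, $2^{-th_0^*(x)}<\alpha\,\sigma(x)$. Summing over the critical set gives the bound.

Convergence in mean implies convergence almost everywhere along a subsequence. Contiguity then carries the convergence to 0 from the Type I error to the power. ∎
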